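# A THREE-HALVES LAW FOR SCREENING WITH MANY NONCOLLINEAR RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Canonical correlation screening gains power from the dependence among multiple responses, but that dependence must be learned from the data. We determine how many responses $q$ a sample of size $n$ can then support. Consider rules that falsely retain on average at most $pe^{-L}$ of $p$ predictors, where $L\ge2$. For continuous data whose response Kendall matrix has smallest eigenvalue at least $1/2$, the minimax detectable rank canonical correlation tends to zero if and only if $L=o(n)$ and $q=o(n^{3/2}/\sqrt L)$. If the matrix were known, the limit would be $n^2/L$. Within this class, we find the boundary up to constants for every eigenvalue profile, and attain it with one rank-based rule that needs no moment conditions. Retaining all active predictors simultaneously costs at most a further logarithmic factor in $q$. For smaller eigenvalues, we find the boundary up to logarithms. Finally, consider normal data with average response variance at most one and conditional response covariance at least $\lambda I$. The critical signal-to-noise ratio is asymptotic to $(1-\lambda)q\sqrt L/(\lambda n^{3/2})$, provided that this quantity is bounded, $q/n\to\infty$ and $L\to\infty$.

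*Key words and phrases:* Canonical correlation, detection boundary, Kendall's tau, multi-response data, sure screening property, unknown covariance.

## 1. Introduction

Genomic and imaging studies often record more outcomes than subjects, together with a still larger number of candidate predictors. A common working model for $n$ subjects, $p$ predictors and $q$ responses is
$$\mathbb Y=\mathbb XB+\mathbb E, \tag{1.1}$$
where the rows of $\mathbb E$ have an unknown covariance matrix. Shared pathways and batch effects can make this matrix far from diagonal. Linearity and light tails are often doubtful, and most of our results use neither.

Fan and Lv (2008) proposed discarding most predictors by a marginal statistic before fitting a model. Later proposals include rank correlation screening (Li et al. (2012)) and distance correlation screening (Li, Zhong and Zhu (2012)). He, Zhou and Zou (2021) argued that a multi-response method should exploit the dependence among the responses, and introduced multi-response rank canonical correlation screening (mRCC). Their theory requires $q=o(n^{1/4})$, although their data example includes training samples smaller than $q$. Other multi-response methods are given by Liu et al. (2022), Jiang, Guo and Wang (2023) and Park, Ye and Chen (2026).

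This leaves a basic question. When $q$ exceeds $n$, the dependence among the responses cannot be estimated consistently. How much of it can still be used, and at what $q$ does screening become impossible?

We answer this question. Suppose that the Kendall matrix of the responses has eigenvalues $\lambda_j\ge1/2$, and that on average at most $pe^{-L}$ predictors may be falsely retained. Then the minimax boundary for the squared rank canonical correlation has order
$$\frac{\sqrt{LD_n}+L}{n},\qquad D_n=q+\sum_{j=1}^q\min\Big(\lambda_j,\frac qn\Big)^2,$$
truncated at one (Theorem 2). The effect of an eigenvalue can therefore be reduced to the level $q/n$, and in general no further. The worst case is $D_n\asymp q+q^2/n$, which places the limit at $q\asymp n^{3/2}/\sqrt L$. By comparison, summing squared rank correlations can fail once $q\ge n$, while a known Kendall matrix would allow $q\asymp n^2/L$.

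The same barrier occurs for normal data. There we obtain its exact constant, under a trace bound and an eigenvalue lower bound (Theorem 4). A least favorable model has $2n$ latent factors, and an optimal rule uses a negative ridge parameter.

Several earlier results are close to ours. The rate $\sqrt q/n$ is classical for known covariance (Ingster, Tsybakov and Verzelen (2010)). Sum-of-squares tests pay for all the eigenvalues (Bai and Saranadasa (1996)), and are optimal when the signal is measured in Euclidean norm (Blanchard and Fermanian (2021)). Ridge versions of Hotelling's test are studied for $q\asymp n$ by Li et al. (2020). Our rank statistic combines the split-sample regularization of Hagrass, Sriperumbudur and Li (2024) with the self-normalization of Kim and Ramdas (2024). Its analysis uses a leave-one-out idea of Mourtada and Rosasco (2022).

The exponent has a known counterpart for discrete data: comparing two unknown distributions on $q$ symbols takes about $q^{2/3}$ observations (Valiant (2011); Batu et al. (2013); Chan et al. (2014); Diakonikolas et al. (2021)). The lower bound in Theorem 2 adapts the heavy and light symbols of that literature, and our ridge step is a vector analogue of the flattening of Diakonikolas and Kane (2016). To our knowledge, the matching bounds for arbitrary response distributions, the boundary under collinearity, and the normal barrier with its constant are new.

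Section 2 reviews existing methods, Section 3 introduces the new rule, and Section 4 states the theory. All proofs are in the Appendix.

**Notation.** We observe $n\ge6$ independent copies of $(X_1,\dots,X_p,\mathbf Y)$, where $\mathbf Y\in\mathbb R^q$ and all margins are continuous. The $n\times q$ response matrix is $\mathbb Y$, and $\mathbf x_k\in\mathbb R^n$ is the sample of $X_k$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\preceq$ for the semidefinite order. A random sign is uniform on $\{-1,1\}$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and absolute.

## 2. Existing Screening Methods with Many Responses

### 2.1. Rank canonical correlation screening

For an independent copy $(X_k',\mathbf Y')$, put $\xi_k={\rm sgn}(X_k-X_k')$ and $S={\rm sgn}(\mathbf Y-\mathbf Y')$, taken coordinatewise. Define
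$$\tau_k=E(\xi_kS),\qquad T=E(SS^{\rm T}),\qquad \omega_k=\tau_k^{\rm T}T^{-1}\tau_k\in[0,1].$$
Here $T$ is the Kendall matrix of the responses. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_q$ sum to $q$. The quantity $\omega_k$ is the population mRCC2 utility of He, Zhou and Zou (2021), who estimate it by substitution. They assume that $\lambda_q\ge c/q$ and that the utilities have a gap of order $q^4n^{-\kappa}$, with $\kappa<1/2$. The Pearson and Spearman versions of their statistic are undefined when $q\ge n$.

### 2.2. Sums of squared rank correlations

Their mRRCS statistic is $\sum_j\widehat\tau(X_k,Y_j)^2$, where $\widehat\tau$ is the sample Kendall correlation. It is defined for every $q$, but a single common factor can defeat it.

**Proposition 1.** *Let $q\ge n$ be even and $n$ sufficiently large. Let $F,e_1,\dots,e_q,X_2,\dots,X_p$ be independent standard normal variables, $Y_j=(F+e_j)/\sqrt2$ and $X_1=q^{-1/2}\sum_j(-1)^je_j$. Then $\lambda_q=2/3$ and $\omega_1\ge3/\pi^2$. Any nonrandom mRRCS threshold that retains $X_1$ with probability above $1/4$ retains on average at least $c(p-1)$ of the other predictors.*

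## 3. A New Approach: Cross-Fitted Rank Canonical Correlation Screening

### 3.1. The statistic

Let $m=\lfloor n/6\rfloor$. Form $3m$ disjoint pairs of observations, and compute $(\xi_{ik},S_i)$ from pair $i$. Divide the pairs into three folds $I_1,I_2,I_3$ of size $m$, and set
$$\mu=\frac qm,\qquad \Omega=\Big(\frac1m\sum_{i\in I_1}S_iS_i^{\rm T}+\mu I\Big)^{-1},\qquad \widehat a_k=\Omega\,\frac1m\sum_{i\in I_2}\xi_{ik}S_i .$$
The vector $\widehat a_k$ is a regularized canonical direction. We evaluate it on the last fold:
$$Z_k=\frac{\sum_{i\in I_3}\xi_{ik}S_i^{\rm T}\widehat a_k}{\{\sum_{i\in I_3}(S_i^{\rm T}\widehat a_k)^2\}^{1/2}},\qquad \widehat{\mathcal A}=\{k:Z_k\ge\sqrt{2L}\}, \tag{3.1}$$
with $0/0=0$.

**Remark 1.** The rule is invariant under strictly monotone transformations of each variable. The ridge parameter needs no tuning, because every sign vector has squared length $q$. All predictors share the $m\times m$ matrix $(S_i^{\rm T}\Omega S_l)_{i\in I_3,\,l\in I_2}$, so the total cost is $O\{n^2(n+p+q)\}$.

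### 3.2. Voting

To retain many predictors simultaneously, divide the sample into $K$ blocks of size $\lfloor n/K\rfloor$. Apply (3.1) within each block, with $L$ replaced by $L'=2L/K+2\log2$. Let $\widehat{\mathcal A}^{(K)}$ contain the predictors retained in at least half of the blocks.

## 4. The Sure Screening Property

Following He, Zhou and Zou (2021), call $X_k$ active if it is not independent of $\mathbf Y$. Let $\mathcal A$ be the active set and $s=|\mathcal A|$. The dependence among the predictors is unrestricted. Some results use the following condition.

**(C1)** $T\succeq I/2$.

For the upper bounds, any other positive constant can replace $1/2$, with a change in $C$. For a vector $\theta$ of $q$ nonnegative numbers, define
$$D_n(\theta)=q+\sum_{j=1}^q\min(\theta_j,q/n)^2 .$$
If the $\theta_j$ sum to $q$, then $q\le D_n(\theta)\le q+q^2/n$.

### 4.1. Model-free guarantees

**Theorem 1.** *Let $L\ge1$ and $d=\sum_j\min(\lambda_j/\mu,1)^2$. For every joint distribution with continuous margins, the rule (3.1) has the following properties.*

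1. *Each inactive predictor is retained with probability at most $e^{-L}$.*
2. *Predictor $k$ is retained with probability at least $3/4$ if*
$$\tau_k^{\rm T}(T+\mu I)^{-1}\tau_k\ge C(\sqrt{Ld}+L)/n .$$
3. *Under (C1), the conclusion of part 2 holds if $\omega_k\ge C\{\sqrt{LD_n(\lambda_1,\dots,\lambda_q)}+L\}/n$.*

In the example of Proposition 1, $D_n\le3q$ for $q\le n^2$. The new rule therefore works there until $q$ is of order $n^2/L$.

**Corollary 1.** *Assume (C1). Let $0<\delta<1/3$, $1\le s\le\bar s\le p$, $L=\log(p/\delta)$ and $K=\lceil8\log(\bar s/\delta)\rceil$. If*
$$\min_{k\in\mathcal A}\omega_k\ge C\Big(\frac{\sqrt{qLK}+L}{n}+\frac{qK\sqrt L}{n^{3/2}}\Big),$$
*then $\Pr(\widehat{\mathcal A}^{(K)}=\mathcal A)\ge1-2\delta$.*

For example, suppose that $s\le n\le p$ and that the active signals are bounded away from zero. Then exact selection holds with probability tending to one if $\log p=o(n)$ and $q=o\{n^{3/2}/(\log n\sqrt{\log p})\}$.

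### 4.2. The screening boundary

Call a rule *$L$-valid* if $E|\widehat{\mathcal A}\setminus\mathcal A|\le pe^{-L}$ under every distribution with continuous margins. The rule may be randomized, use the raw data, and treat the predictors jointly. Any procedure that keeps at most $d_n$ predictors is $L$-valid with $L=\log(p/d_n)$.

Let $\mathcal C$ be a class of Kendall matrices. Define $\omega^*(\mathcal C)$ as the infimum of those $w$ for which some $L$-valid rule satisfies
$$\Pr(k\in\widehat{\mathcal A})\ge3/4\quad\text{whenever }T\in\mathcal C\text{ and }\omega_k\ge w .$$
An *eigenvalue profile* is a vector $\theta_1\ge\dots\ge\theta_q\ge0$ with sum $q$. It defines the class
$$\mathcal C_\theta=\{T:\ 1/2\le\lambda_j\le1+\theta_j\text{ for all }j\}.$$

**Theorem 2.** *Let $L\ge2$. For every eigenvalue profile $\theta$,*
$$\omega^*(\mathcal C_\theta)\asymp\min\Big\{1,\frac{\sqrt{LD_n(\theta)}+L}{n}\Big\}. \tag{4.1}$$
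*For the class of all matrices satisfying (C1),*
$$\omega^*\asymp\min\Big\{1,\frac{\sqrt{qL}+L}{n}+\frac{q\sqrt L}{n^{3/2}}\Big\}. \tag{4.2}$$
*The rule (3.1) attains both bounds. If rules may use the true $T$, the right side of (4.2) becomes $\min\{1,(\sqrt{qL}+L)/n\}$.*

The boundary (4.2) tends to zero exactly when $L=o(n)$ and $q=o(n^{3/2}/\sqrt L)$. Under (C1), not knowing $T$ costs only a constant when $q\le n$. Beyond that, it costs a factor of order $\sqrt{q/n}$ until the boundary reaches a constant.

The next result allows collinear responses.

**Theorem 3.** *Let $L\ge2$, $0<\lambda\le1/2$ and*
$$\psi=\min\Big\{1,\ \frac{q+L}{n},\ \frac Ln+\Big(1+\frac q{n\lambda}\Big)\frac{\sqrt{L\min(q,n)}}{n}\Big\}.$$
*Then $c\psi/\log^4n\le\omega^*(\{T\succeq\lambda I\})\le C\psi$.*

For $L\le cn$, the limit on $q$ is thus $\max(n,\lambda n^{3/2}/\sqrt L)$, up to logarithms. The condition $\lambda\asymp1/q$ of He, Zhou and Zou (2021) is a special case. For fixed $L$, its boundary passes through the orders $\sqrt q/n$, $q^{5/2}/n^2$ and $q/n$, with transitions at $q=n^{1/2}$ and $q=n^{2/3}$, again up to logarithms.

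### 4.3. The exact threshold for normal data

Now let the data be jointly normal with mean zero and ${\rm var}(X_k)=1$. In this subsection, validity is required only over such distributions. Write
$$\Sigma={\rm cov}(\mathbf Y),\qquad\rho_k={\rm cov}(\mathbf Y,X_k),\qquad\Sigma_k=\Sigma-\rho_k\rho_k^{\rm T},\qquad\vartheta_k=\rho_k^{\rm T}\Sigma_k^{-1}\rho_k .$$
Thus $\vartheta_k$ is a signal-to-noise ratio, and $\vartheta_k/(1+\vartheta_k)$ is the squared canonical correlation. Fix $\lambda\in(0,1)$.

**(C2)** ${\rm tr}\,\Sigma\le q$ and $\Sigma_k\succeq\lambda I$.

This holds in model (1.1) if the responses have unit variances and the error covariance is at least $\lambda I$.

For $0<t<\lambda$, let
$$M=q^{-1}\mathbb Y\mathbb Y^{\rm T}-(\lambda-t)I .$$
If $M\succeq(t/2)I$ fails, retain nothing. Otherwise put $R=M^{-1}$, $g={\rm tr}(R)/n$ and $R_0=R-gI$, and retain $k$ if
$$-\mathbf x_k^{\rm T}R_0\mathbf x_k>2\|R_0\|_{\rm F}\sqrt L+2\|R_0\|L . \tag{4.3}$$
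The negative ridge removes the regularization created by the many small eigenvalues of $\Sigma$. Kobak, Lomond and Sanchez (2020) describe a related effect in prediction.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Let $n\to\infty$, $q/n\to\infty$ and $L\to\infty$, and suppose that*
$$\vartheta^*=\frac{1-\lambda}{\lambda}\,\frac{q\sqrt L}{n^{3/2}}$$
*remains bounded.*

1. *With $t=\min\{\lambda,\varepsilon(1-\lambda)\}/2$, the rule (4.3) is $L$-valid. For large $n$, it misses a predictor satisfying (C2) and $\vartheta_k\ge(1+\varepsilon)\vartheta^*$ with probability at most $2\exp(-L^{1/5})$, uniformly over such distributions.*
2. *For every sequence of $L$-valid rules, there are normal distributions with a single active predictor $k$, satisfying (C2) and $\vartheta_k\ge(1-\varepsilon)\vartheta^*$, for which $\Pr(k\in\widehat{\mathcal A})\to0$.*

Consider the ultrahigh-dimensional setting $\log p=n^a$, with $0<a<1$ and $s\le n$. Suppose that all active predictors satisfy (C2) and $\vartheta_k\ge\vartheta$, for a fixed $\vartheta>0$. Theorem 4 gives a sharp transition at
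$$q^*=\frac{\lambda\vartheta}{1-\lambda}\,\frac{n^{3/2}}{\sqrt{\log p}} .$$
If $q/n\to\infty$ and $q/q^*$ has a limit below one, then (4.3) with $L=\log(np)$ selects exactly $\mathcal A$ with probability tending to one. If $q/q^*$ has a finite limit above one, no rule that keeps at most $n$ predictors has the sure screening property over this class.

We do not know whether the factor $K$ in Corollary 1 or the logarithms in Theorem 3 can be removed. The exact constant is established only for normal data.

## Appendix

### A.1. Lemmas

**Lemma 1.** *For every fixed $x\ne0$,*
$$E\frac{x^{\rm T}(T+\mu I)^{-1}x}{x^{\rm T}\Omega x}\le1,\qquad E\frac{x^{\rm T}\Omega T\Omega x}{x^{\rm T}\Omega x}\le4,\qquad E\,{\rm tr}(\Omega T\Omega T)\le40d .$$

**Proof of Lemma 1.** Let $a=(T+\mu I)^{-1}x$. Then $(a^{\rm T}x)^2\le(x^{\rm T}\Omega x)(a^{\rm T}\Omega^{-1}a)$ and $E\,a^{\rm T}\Omega^{-1}a=a^{\rm T}x$. This gives the first bound.

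Label the first fold $1,\dots,m$. Let $S_0$ be an independent copy of $S$, and put $\Omega_+=(\Omega^{-1}+S_0S_0^{\rm T}/m)^{-1}\preceq\Omega$. The Sherman–Morrison formula gives $\Omega S_0=(1+S_0^{\rm T}\Omega S_0/m)\Omega_+S_0$. Since $S_0^{\rm T}\Omega S_0/m\le q/(m\mu)=1$, we have
$$(x^{\rm T}\Omega S_0)^2\le4(x^{\rm T}\Omega_+S_0)^2 .$$
Moreover, $\sum_{i=0}^m(x^{\rm T}\Omega_+S_i)^2\le m\,x^{\rm T}\Omega_+x$, and $\Omega_+$ is symmetric in $S_0,\dots,S_m$. Dividing by $x^{\rm T}\Omega_+x$ and using exchangeability gives the second bound. Without the division, we get $E(\Omega T\Omega)\preceq4\bar\Omega$, where $\bar\Omega=E\Omega$.

By Jensen's inequality and $\mu\Omega^2\preceq\Omega$,
$$\bar\Omega(T+\mu I)\bar\Omega\preceq E\{\Omega(T+\mu I)\Omega\}\preceq5\bar\Omega .$$
Hence $\bar\Omega\preceq5(T+\mu I)^{-1}$ and $E(\Omega T\Omega)\preceq20(T+\mu I)^{-1}$. Write $T=T_1+T_2$, where $T_1$ is the spectral part with eigenvalues above $\mu$. Then
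$${\rm tr}(\Omega T\Omega T)\le2\,{\rm tr}(\Omega T\Omega T_1)+{\rm tr}(T_2^2)/\mu^2 .$$
The expectation of the right side is at most $40\,{\rm rank}(T_1)+{\rm tr}(T_2^2)/\mu^2\le40d$. ∎

**Lemma 2.** *Let $(\zeta,\sigma)$ take values in $\{-1,1\}\times\{-1,1\}^q$, with $E\zeta=0$. Put $X=V_0\zeta$ and $\mathbf Y=V\sigma$, where $V_0,V$ are uniform on $(0,1)$ and independent of each other and of $(\zeta,\sigma)$. Then the margins are continuous, $T=E(\sigma\sigma^{\rm T})$ and $\tau=E(\zeta\sigma)/2$.*

**Proof of Lemma 2.** The vector ${\rm sgn}(\mathbf Y-\mathbf Y')$ equals $\sigma$ if $V>V'$, and $-\sigma'$ otherwise. The analogous statement holds for $X$. Average over the four equally likely cases and use $E\zeta=0$. ∎

**Lemma 3.** *Let $P_0$ and $P_1$ be mixtures of sampling distributions for $(X,\mathbf Y)$, all with the same marginal law of $X$. Suppose that $X$ is independent of $\mathbf Y$ in every component of $P_0$. Place $X$ at position $k$, and fill the other positions with independent variables having its law.*

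*For every $L$-valid rule, some $k$ satisfies $P_0(k\in\widehat{\mathcal A})\le e^{-L}$. Moreover, in any experiment with $L\ge2$ and Kullback–Leibler divergence ${\rm KL}(P_1,P_0)\le L/10$, an event of $P_0$-probability at most $e^{-L}$ has $P_1$-probability below $0.45$.*

**Proof of Lemma 3.** Under $P_0$, all predictors are inactive and the joint law does not depend on $k$. The first claim follows by averaging over $k$. Applying the data processing inequality to the indicator of the event bounds its $P_1$-probability by $({\rm KL}+\log2)/L<0.45$. ∎

**Lemma 4.** *Let $W$ be an $N\times N$ standard Wishart matrix with $h$ degrees of freedom, where $\nu=h-N+1\ge5$. Let $x$ be fixed and $u=\|x\|^2$. Under the law of $W+xx^{\rm T}$, its log-likelihood ratio $\Lambda$ with respect to the law of $W$ satisfies*
$$\Lambda\le\frac u2\Big(1-\frac{\nu-2}{V}\Big)+\frac{(\nu-2)u^2}{4V^2},\qquad V\sim\chi^2_\nu .$$
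*In particular, the divergence is at most $u^2/\{4(\nu-4)\}$.*

**Proof of Lemma 4.** We may assume $x\ne0$. The density $f$ of $W$ is proportional to $(\det W)^{(\nu-2)/2}\exp(-{\rm tr}\,W/2)$, and $V=u/(x^{\rm T}W^{-1}x)\sim\chi^2_\nu$. Thus
$$\Lambda=\log\frac{f(W)}{f(W+xx^{\rm T})}=\frac u2-\frac{\nu-2}{2}\log\Big(1+\frac uV\Big).$$
Use $\log(1+y)\ge y-y^2/2$, $EV^{-1}=1/(\nu-2)$ and $EV^{-2}=1/\{(\nu-2)(\nu-4)\}$. ∎

The next lemma supplies the constant in Theorem 4. Its limiting equation is that of Marchenko and Pastur (1967). We derive it because the number and sizes of the weights are unrestricted.

**Lemma 5.** *Fix $t,Q,\eta>0$. Let $W=\sum_j\nu_jz_jz_j^{\rm T}$ be a finite sum, where the $z_j$ are independent $N(0,I_n)$ vectors, $\nu_j\ge0$ and $\sum_j\nu_j\le Q$. Put $g_i=n^{-1}{\rm tr}(W+tI)^{-i}$. For large $n$, uniformly in the weights,*
$$g_1\ge\frac1{Q+t}-\eta,\qquad g_2-g_1^2\le\frac{Q(Q+t)}4g_1^4+\eta$$
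*with probability at least $1-e^{-cn}$, where $c$ depends on $t,Q,\eta$.*

**Proof of Lemma 5.** Replacing one row of the matrix $(z_1,z_2,\dots)$ changes $W$ by rank at most two. It therefore changes $g_i$ by at most $2/(nt^i)$. By the bounded differences inequality, $g_1$ and $g_2$ concentrate exponentially. It suffices to show that every sequence of weights has a subsequence along which they converge in probability to limits satisfying the inequalities with $\eta=0$.

For $u>0$, let $G(u)=n^{-1}{\rm tr}(W+uI)^{-1}$ and $h_j=n^{-1}z_j^{\rm T}(W-\nu_jz_jz_j^{\rm T}+uI)^{-1}z_j$. The Sherman–Morrison formula gives
$$1=uG(u)+\sum_j\frac{\nu_jh_j}{1+n\nu_jh_j}.$$
The conditional variance of $h_j$ and the rank-one trace bound give $E|h_j-G(u)|\le(\sqrt{2/n}+1/n)/u$. The map $h\mapsto h/(1+xh)$ is 1-Lipschitz for $h,x\ge0$. Hence, with $H_n=\sum_j\nu_j\delta_{n\nu_j}$,
$$1=uG(u)+\int\frac{G(u)}{1+xG(u)}\,dH_n(x)+O_P(n^{-1/2}).$$

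Pass to a subsequence on which $H_n$ converges weakly on $[0,\infty]$ to a measure $H$, of mass at most $Q$. The main term on the right increases in $G(u)$ with slope at least $u$. Therefore $G(u)\to1/\phi(u)$ in probability, where
$$\phi=u+a,\qquad a=\int y\,dH,\qquad y=\frac{\phi}{\phi+x}\in[0,1].$$
In particular, $\phi\le u+Q$.

Put $J=\int y(1-y)\,dH$. Two applications of the Cauchy–Schwarz inequality give
$$J\le a-\frac{a^2}Q\le\frac Q4,\qquad \phi-J\ge u+\frac{a^2}Q\ge\frac{\phi^2}{u+Q}.$$
By the implicit function theorem, $\phi$ is differentiable and $\phi'=\phi/(\phi-J)$. Since $G$ is convex, its derivative also converges, so $g_2=-G'(t)\to\phi'(t)/\phi(t)^2$. At $u=t$, we obtain
$$\frac{g_2-g_1^2}{g_1^4}\to\phi^2(\phi'-1)=\frac{\phi^2J}{\phi-J}\le\frac{Q(Q+t)}4 .\qquad∎$$

### A.2. Proofs of the main results

**Proof of Proposition 1.** For a normal pair, Kendall's correlation is $2/\pi$ times the arcsine of the Pearson correlation. Thus $T=\frac23I+\frac13\mathbf 1\mathbf 1^{\rm T}$, $\tau_1\perp\mathbf 1$ and $2/\pi^2\le\|\tau_1\|^2\le1/2$. This gives the first two claims.

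Each sample Kendall correlation has variance at most $2/n$. The statistic of $X_1$ therefore has mean at most $2.5q/n$, and by Markov's inequality the threshold must be below $10q/n$.

For $k>1$, the statistic is at least $q\bar\tau^2$, where $\bar\tau=q^{-1}\sum_j\widehat\tau(X_k,Y_j)$. This is a centered U-statistic whose kernel is bounded by one. With $\Phi$ the standard normal distribution function, its first projection is
$$\{2\Phi(X_k)-1\}\,q^{-1}\sum_j\{2\Phi(Y_j)-1\}.$$
The variance of this projection is bounded below uniformly in $q$, because the summands have a fixed positive correlation. The degenerate part of $\bar\tau$ has variance $O(n^{-2})$. The Berry–Esseen theorem gives $\Pr(\sqrt n|\bar\tau|>4)\ge c$ for large $n$. ∎

**Proof of Theorem 1.** For inactive $k$, the $\xi_{ik}$ with $i\in I_3$ are independent random signs, independent of $\widehat a_k$ and all $S_i$. Hoeffding's inequality gives part 1.

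For part 2, drop the index $k$ and put $\kappa=\tau^{\rm T}\Omega\tau$. By Lemma 1 and Markov's inequality, with probability at least $7/8$,
$$\kappa\ge\tau^{\rm T}(T+\mu I)^{-1}\tau/24,\qquad\tau^{\rm T}\Omega T\Omega\tau\le96\kappa,\qquad{\rm tr}(\Omega T\Omega T)\le960d .$$
Condition on such a first fold, and let $v=96\kappa+960d/m$. Write $Z=\sqrt m\,U/\sqrt V$, where
$$U=\frac1m\sum_{i\in I_3}\xi_iS_i^{\rm T}\widehat a,\qquad V=\frac1m\sum_{i\in I_3}(S_i^{\rm T}\widehat a)^2 .$$
Since ${\rm cov}(\xi S)\preceq T$, we have $EU=\kappa$ and $EV\le v$. Conditioning on the second fold gives ${\rm var}(U)\le(EV+\tau^{\rm T}\Omega T\Omega\tau)/m\le2v/m$.

Thus, with probability at least $7/8$, both $U\ge\kappa-\sqrt{32v/m}$ and $V\le16v$. These imply $Z\ge\sqrt{2L}$ if $\kappa^2\ge128Lv/m$. The assumed signal bound ensures this when $C$ is large. Finally, $(7/8)^2>3/4$.

For part 3, note that
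$$\tau^{\rm T}(T+\mu I)^{-1}\tau\ge\omega/(1+\mu/\lambda_q). \tag{A.1}$$
Since $\mu\le12q/n$, we have $(1+\mu)^2d\le288D_n$. Also $\mu L/n\le12LD_n/n^2\le12\sqrt{LD_n}/n$, because the hypothesis and $\omega\le1$ force $\sqrt{LD_n}\le n$. Part 2 applies. ∎

**Proof of Corollary 1.** An inactive predictor wins the vote with probability at most $2^Ke^{-L'K/2}=e^{-L}$.

We have $K\le9L$ and $1\le L'\le15L/K$. The hypothesis forces $n\ge CL$, so each block has at least six observations. Apply Theorem 1(3) in each block, using the bound $D_{n'}\le q+q^2/n'$ with $n'=\lfloor n/K\rfloor$. By Hoeffding's inequality, an active predictor loses the vote with probability at most $e^{-K/8}$. A union bound completes the proof. ∎

**Proof of Theorem 2.** For $T\in\mathcal C_\theta$, we have $D_n(\lambda_1,\dots,\lambda_q)\le3D_n(\theta)$. The upper bounds in (4.1) and (4.2) follow from Theorem 1. If $T$ is known, replace $\Omega$ by $T^{-1}$. The proof of Theorem 1 then applies with $\kappa=\omega$ and $v=\omega+q/m$.

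We turn to the lower bound in (4.1), writing $D=D_n(\theta)$.

*Step 1: the prior.* Let $r$ be the power of two in $(q/2,q]$, and let $h_1,\dots,h_r\in\{-1,1\}^r$ be orthogonal. Treat the symbols $J=1,\dots,r$ independently, as follows.

- With probability $1/20$, call $J$ heavy. Draw $I_J$ uniformly from $\{1,\dots,q\}$, and put $v_J=\min(\theta_{I_J},q/n)$ and $e_J=0$.
- Otherwise call $J$ light. Put $v_J=0$ and let $e_J$ be a random sign.

Let $\bar v$ be the average of the $v_J$, and let $p_J=(1+v_J)/\{r(1+\bar v)\}$.

Fix $b\in[0,1]$. To generate an observation, draw $J$ with probability $p_J$, a variable $U\in\{-1,1\}$ with mean $be_J$, and an independent random sign $\eta$. Put $\zeta=\eta U$. Let $\sigma$ consist of $\eta h_J$ followed by $q-r$ independent random signs, and apply Lemma 2. The null mixture has $b=0$, in which case $X$ is independent of $\mathbf Y$.

The eigenvalues of $T$ are the numbers $rp_J$ and $q-r$ ones, and $\omega=(b^2/4)\sum_{J\text{ light}}p_J$. By Markov's inequality, more than half of the symbols are heavy with probability at most $0.1$, and $\bar v>1$ with probability at most $0.05$. The probability that, for some $j$, at least $j$ of the $v_J$ exceed $\theta_j$ is at most
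$$\sum_{j\ge2}\binom rj\Big(\frac j{20q}\Big)^j\le\sum_{j\ge2}(e/20)^j<0.03 .$$
Hence, with prior probability at least $0.8$, we have $T\in\mathcal C_\theta$ and $\omega\ge b^2/16$.

*Step 2: the divergence.* Let $x=4n/r$. Draw a Poisson number of observations, with mean $x\sum_J(1+v_J)\ge4n$. There are fewer than $n$ with probability at most $4/(9n)<0.1$.

Under both mixtures, the counts and $U$-values belonging to different symbols are independent. The counts have the same law under both, and the rest of the data is generated from these quantities in the same way.

Let $\pi_t$ be the posterior probability that a symbol with count $t$ is light. Since $xv_J\le8$, for $t\ge2$ we have
$$\pi_t\le\frac1{E\{e^{-xv_J}(1+v_J)^t\}}\le\frac{e^8}{E(1+v_J)^2}\le\frac{Cq}D .$$
Given the count $t$, the $\chi^2$-divergence of the $U$-values from independent random signs is $\pi_t^2c_t$, where
$$c_t=\tfrac12\{(1+b^2)^t+(1-b^2)^t\}-1,\qquad c_0=c_1=0 .$$
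The probability of count $t$, multiplied by $\pi_t$, is at most $e^{-x}x^t/t!$. Summing over counts and symbols gives
$${\rm KL}\le\frac{Crq}D\{\cosh(xb^2)-1\}\le\frac{C'n^2b^4}D\qquad\text{if }xb^2\le2 . \tag{A.2}$$
Convexity also gives ${\rm KL}\le4nb^2$. Indeed, each light observation contributes at most $b^2$, and their expected number is at most $4n$.

*Step 3: the choice of $b$.* If $L\le q$, take $b^2=c\min(1,\sqrt{LD}/n)$. Then $xb^2\le2$ for small $c$; when $q<n$, this uses $D\le2q$. If $L>q$, take $b^2=c\min(1,L/n)$. In both cases ${\rm KL}\le L/10$, and $b^2$ is at least a constant times the right side of (4.1).

Suppose that a valid rule had power $3/4$ at signal $b^2/16$. Apply it to the first $n$ observations when they exist, and retain nothing otherwise. It would retain the planted predictor with mixture probability at least $0.8(0.75-0.1)>0.45$. This contradicts Lemma 3.

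For (4.2) with $q\ge n$, take $\theta_1=\dots=\theta_n=q/n$ and the remaining entries zero. For $q<n$, any profile suffices. For known $T$, set every $v_J=0$. Then $T=I$ throughout, and the same argument applies with $D=q$. ∎

**Proof of Theorem 3.** *Upper bound.* If $L\le\min(q,n)$, then Theorem 1(2), (A.1) and $d\le\min(q,m)$ give the third term of $\psi$. Otherwise $\psi\asymp\min\{1,(q+L)/n\}$. It remains to attain $(q+L)/n$.

Use one fold. Let $\Pi$ project onto the column space of its $m\times q$ sign matrix, and let $\boldsymbol\xi=(\xi_{ik})_i$. Retain $k$ if $\|\Pi\boldsymbol\xi\|^2\ge2q+4L$. For inactive $k$ and $z\sim N(0,I_m)$,
$$Ee^{\|\Pi\boldsymbol\xi\|^2/4}=Ee^{z^{\rm T}\Pi\boldsymbol\xi/\sqrt2}\le Ee^{\|\Pi z\|^2/4}\le2^{q/2},$$
so this rule is valid.

For active $k$, let $f_i=S_i^{\rm T}T^{-1}\tau_k$, so that $E\xi_{ik}f_i=Ef_i^2=\omega_k$. With probability at least $7/8-4/(m\omega_k)$, we have $\sum_i\xi_{ik}f_i\ge m\omega_k/2$ and $\sum_if_i^2\le8m\omega_k$. Then $\|\Pi\boldsymbol\xi\|^2\ge m\omega_k/32$, which suffices.

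*Lower bound.* Theorem 2 gives $\omega^*\ge c\min\{1,(\sqrt{qL}+L)/n\}$. This proves the claim unless $n$ is large, $\log^2n\le q\le n^2$ and $L\le\min(q,n)$. In that case, it suffices to show that
$$\omega^*\ge\frac c{\log^4n}\min\Big\{\frac{\min(q,n)}n,\ \frac{q\sqrt{L\min(q,n)}}{n^2\lambda}\Big\}. \tag{A.3}$$
Set
$$\ell=\lceil30\log n\rceil,\quad r=\lfloor q/\ell\rfloor,\quad N=\Big\lfloor\frac{\min(r,n)}{10}\Big\rfloor,\quad\gamma=\frac N{10n},\quad\beta=\frac{r\sqrt{\min(L,N)}}{5N^{3/2}} .$$
Draw an $r\times3N$ matrix $\Gamma$ with independent centered normal entries of variance $1/(3N)$. Independently, draw a centered normal vector $b\in\mathbb R^r$ with covariance $(\beta/r)I$. Under the null, set $b=0$.

Each observation has a random sign $\zeta$ and, independently, one of three types.

1. With probability $\gamma$, put $G=\Gamma f+b\zeta$, where $f$ is standard normal.
2. With probability $1-\gamma-\lambda$, put $G=0$.
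3. With probability $\lambda$, let $\sigma$ be uniform on $\{-1,1\}^q$.

For types 1 and 2, choose signs $\sigma_{jt}$ so that $\widetilde G_j=\ell\sum_{t=1}^\ell2^{-t}\sigma_{jt}$ is nearest to $G_j$. Fill the other $q-r\ell$ coordinates of $\sigma$ with random signs. Apply Lemma 2. Type 3 ensures that $T\succeq\lambda I$.

Averaged over the prior, $Ee^{\pm G_j/2}\le2$ for types 1 and 2. Also,
$$|\widetilde G_j-G_j|\le\ell2^{-\ell}+(|G_j|-\ell)_+ .$$
The mean of $\|\widetilde G-G\|^2$ over these types and the prior is therefore $O(n^{-13})$.

Let $a$ be the unit vector along the projection of $b$ onto the orthogonal complement of the columns of $\Gamma$. Then $(a^{\rm T}b)^2\sim(\beta/r)\chi^2_{r-3N}$. With prior probability at least $0.8$, we have $(a^{\rm T}b)^2\ge\beta/4$ and the mean squared rounding error is at most $n^{-10}$. On this event, the linear function $\varphi=a^{\rm T}\widetilde G$ of $\sigma$ satisfies
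$$E\zeta\varphi\ge\gamma a^{\rm T}b-n^{-5},\qquad E\varphi^2\le2\gamma(a^{\rm T}b)^2+2n^{-10}+\lambda\ell^2 .$$
Since $\gamma\ge c/n$ and $\beta\ge cn^{-1/2}$, the rounding terms are negligible. Consequently,
$$\omega\ge\frac{(E\zeta\varphi)^2}{4E\varphi^2}\ge c\min\Big(\gamma,\frac{\gamma^2\beta}{\lambda\ell^2}\Big),$$
which is at least the right side of (A.3).

Reveal the types, and discard the data if the number $N'$ of type 1 observations exceeds $N$. This has probability at most $0.1$. Let $\boldsymbol\zeta$ collect the signs of these observations, and let $W$ be the Gram matrix of their vectors $f$. Given these quantities, their $N'\times r$ matrix of $G$-values has independent centered normal columns with covariance
$$\{W+(3N\beta/r)\boldsymbol\zeta\boldsymbol\zeta^{\rm T}\}/(3N).$$
Under the null, the rank-one term is absent. By data processing and Lemma 4, ${\rm KL}\le9N^3\beta^2/(4r^2)\le L/10$. Lemma 3 finishes the proof, as in Step 3 above. ∎

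**Proof of Theorem 4.** Put $Q=1-\lambda$. Constants may depend on $\lambda$ and $\varepsilon$. The assumptions imply $L=o(n)$.

*Validity.* For a symmetric matrix $A$ with trace zero and $\mathbf x\sim N(0,I_n)$, diagonalization gives
$$\log Ee^{u\mathbf x^{\rm T}A\mathbf x}\le\frac{u^2\|A\|_{\rm F}^2}{1-2u\|A\|},\qquad0\le2u\|A\|<1 .$$
Chernoff's bound yields $\Pr(\mathbf x^{\rm T}A\mathbf x>2\|A\|_{\rm F}\sqrt L+2\|A\|L)\le e^{-L}$. Apply this conditionally on $\mathbb Y$, with $A=-R_0$.

*The threshold.* Drop the index on $\mathbf x_k$ and $\rho_k$. Let $\Sigma=\sum_j\sigma_jv_jv_j^{\rm T}$ be a spectral decomposition, so that $\sigma_j\ge\lambda$. There are independent $N(0,I_n)$ vectors $z_1,\dots,z_q,e$ such that
$$\mathbb Y\mathbb Y^{\rm T}=\sum_j\sigma_jz_jz_j^{\rm T},\qquad\mathbf x=\sum_ja_jz_j+\sqrt{1-\|a\|^2}\,e,\qquad a_j=\frac{v_j^{\rm T}\rho}{\sqrt{\sigma_j}} .$$
Fix a small $\eta\le t/2$. Let $\mathcal E$ be the event that
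$$\Big\|q^{-1}\sum_{j\notin\mathcal J}z_jz_j^{\rm T}-I\Big\|\le\eta\quad\text{for every }|\mathcal J|\le2 .$$
The singular values of an $n\times h$ standard normal matrix, with $h\ge n$, lie within $\sqrt n+u$ of $\sqrt h$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek (2001)). Since $q/n\to\infty$, we get $\Pr(\mathcal E^c)\le e^{-cq}$.

On $\mathcal E$, we have $M\succeq(t/2)I$, and this remains true after deleting up to two of the terms $\sigma_jz_jz_j^{\rm T}/q$. Furthermore, $\|M-W-tI\|\le\eta$, where
$$W=\sum_j\frac{\sigma_j-\lambda}{q}z_jz_j^{\rm T}$$
has weights summing to at most $Q$. Apply Lemma 5, noting that $\sqrt{1+t/Q}\le1+\varepsilon/4$ and $\|R_0\|\le2/t$. For small $\eta$, outside an event of probability $e^{-cn}$, we obtain $g\ge c$ and
$$2\|R_0\|_{\rm F}\sqrt L+2\|R_0\|L\le(1+\varepsilon/2)\,g^2Q\sqrt{nL}. \tag{A.4}$$

*The statistic.* We claim that on $\mathcal E$,
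$$-\mathbf x^{\rm T}R_0\mathbf x=\frac{n^2g^2}q\,\rho^{\rm T}\Big(I+\frac{ng}q\Sigma\Big)^{-1}\rho+\Delta,\qquad\|1_{\mathcal E}\Delta\|_r\le Cr^2\sqrt n\quad(r\ge2), \tag{A.5}$$
where $\|\cdot\|_r$ is the $r$th moment norm. We use hypercontractivity: a polynomial of degree two in independent standard normal variables, or in independent random signs, has $r$-norm at most $r$ times its 2-norm.

Expand the quadratic form. Conditioning on the $z_j$ shows that the terms involving $e$ have $r$-norm at most $Cr\sqrt n$ on $\mathcal E$.

For $j\ne l$, let $R_{jl}$ be the inverse of $M$ with terms $j$ and $l$ deleted. Let $B$ be the $2\times2$ Gram matrix of $z_j,z_l$ with respect to $R_{jl}$. The Woodbury formula gives
$$z_j^{\rm T}Rz_l=\frac{z_j^{\rm T}R_{jl}z_l}{\det\{I+{\rm diag}(\sigma_j,\sigma_l)B/q\}},$$
and the denominator is at least one. On $\mathcal E$, we have $0\preceq R_{jl}\preceq(2/t)I$, and $R_{jl}$ is independent of $(z_j,z_l)$. Since $g\le2/t$, it follows that $\|1_{\mathcal E}z_j^{\rm T}R_0z_l\|_r\le Cr\sqrt n$.

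Changing the signs of the $z_j$ preserves their law, $R_0$ and $\mathcal E$. Insert independent random signs, and apply hypercontractivity and Minkowski's inequality. This gives
$$\Big\|1_{\mathcal E}\sum_{j\ne l}a_ja_lz_j^{\rm T}R_0z_l\Big\|_r\le Cr\Big(\sum_{j\ne l}a_j^2a_l^2\|1_{\mathcal E}z_j^{\rm T}R_0z_l\|_r^2\Big)^{1/2}\le Cr^2\sqrt n .$$

For the diagonal terms, let $R_j$ be the inverse with term $j$ deleted, and let $h_j=z_j^{\rm T}R_jz_j$. Then $z_j^{\rm T}Rz_j=h_j/(1+\sigma_jh_j/q)$, which is a 1-Lipschitz function of $h_j$. Since $|{\rm tr}R_j-{\rm tr}R|\le2/t$, we have $\|1_{\mathcal E}(h_j-ng)\|_r\le Cr\sqrt n$. The same bound holds for $\|z_j\|^2-n$. Up to an error of this order, therefore,
$$-\sum_ja_j^2z_j^{\rm T}R_0z_j=\frac{n^2g^2}q\sum_j\frac{a_j^2\sigma_j}{1+\sigma_jng/q}.$$
This proves (A.5).

Put $\kappa=ng/q$, which tends to zero uniformly on $\mathcal E$. By the Sherman–Morrison formula and (C2),
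$$\rho^{\rm T}(I+\kappa\Sigma)^{-1}\rho=\frac y{1+\kappa y},\qquad y=\rho^{\rm T}(I+\kappa\Sigma_k)^{-1}\rho\ge\frac{\lambda\vartheta_k}{1+\kappa\lambda}.$$
The first expression increases with $y$, and $\vartheta^*$ is bounded. The main term in (A.5) is thus at least $\{1+\varepsilon-o(1)\}g^2Q\sqrt{nL}$.

Take $r=L^{1/5}$. Markov's inequality gives $1_{\mathcal E}|\Delta|\le CL^{2/5}\sqrt n=o(\sqrt{nL})$, except with probability $e^{-r}$. Comparison with (A.4) proves part 1.

*Lower bound.* Let $Q'=(1-\varepsilon/4)Q$ and $\beta=(1-\varepsilon/2)\lambda\vartheta^*$. Draw a $q\times2n$ matrix $\Gamma$ with independent $N(0,1/(2n))$ entries, and independently draw $b\sim N(0,\beta I_q/q)$. With independent standard normal $X$, $f\in\mathbb R^{2n}$ and $e\in\mathbb R^q$, set
$$\mathbf Y=bX+\sqrt{Q'}\,\Gamma f+\sqrt\lambda\,e .$$
The null mixture has $b=0$.

Under the prior, ${\rm tr}(\Sigma)/q\to\lambda+Q'<1$ in probability, and $\Sigma_k=\lambda I+Q'\Gamma\Gamma^{\rm T}$. Projecting $b$ onto the orthogonal complement of the columns of $\Gamma$ shows that $\vartheta_k\ge\beta\chi^2_{q-2n}/(\lambda q)$. Hence (C2) and $\vartheta_k\ge(1-\varepsilon)\vartheta^*$ hold with prior probability tending to one.

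Let $W$ be the Gram matrix of the $n$ sampled factor vectors. It is Wishart with $2n$ degrees of freedom. Given $(\mathbf x,W)$, the columns of $\mathbb Y$ are independent centered normal vectors with covariance
$$\lambda I+\frac{Q'}{2n}\widetilde W,\qquad\widetilde W=W+\frac{2n\beta}{Q'q}\mathbf x\mathbf x^{\rm T}.$$
Under the null, $\widetilde W=W$. Every rule therefore induces a randomized test based on $(\mathbf x,\widetilde W)$ with the same error probabilities.

Apply Lemma 4 conditionally on $\mathbf x$, with $\nu=n+1$ and
$$u=\frac{2n\beta\|\mathbf x\|^2}{Q'q}=2\gamma\sqrt{nL}\,\{1+o_P(1)\},\qquad\gamma=\frac{1-\varepsilon/2}{1-\varepsilon/4}<1 .$$
Under the alternative mixture, $\Lambda\le\gamma^2L\{1+o_P(1)\}+O_P(\sqrt L)$. For the index $k$ supplied by Lemma 3,
$$P_1(k\in\widehat{\mathcal A})\le e^{\gamma L}e^{-L}+P_1(\Lambda>\gamma L)\to0 .$$
Since the required class has prior probability tending to one, part 2 follows. ∎

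## References

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: By an example of a two sample problem. *Statistica Sinica* **6**, 311–329.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM* **60**, Article 4.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Chan, S.-O., Diakonikolas, I., Valiant, P. and Valiant, G. (2014). Optimal algorithms for testing closeness of discrete distributions. In *Proceedings of SODA*, 1193–1203.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317–366.

Diakonikolas, I., Gouleakis, T., Kane, D. M., Peebles, J. and Price, E. (2021). Optimal testing of discrete distributions with high probability. In *Proceedings of STOC*.

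Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. In *Proceedings of FOCS*, 685–694.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* **70**, 849–911.

Hagrass, O., Sriperumbudur, B. K. and Li, B. (2024). Spectral regularized kernel two-sample tests. *The Annals of Statistics* **52**, 1076–1101.

He, D., Zhou, Y. and Zou, H. (2021). On sure screening with multiple responses. *Statistica Sinica* **31**, 1749–1777.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics* **4**, 1476–1526.

Jiang, Z., Guo, H. and Wang, J. (2023). Feature screening for multiple responses. *Journal of Multivariate Analysis* **198**.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* **30**, 683–711.

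Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *Journal of Machine Learning Research* **21**.

Li, G., Peng, H., Zhang, J. and Zhu, L. (2012). Robust rank correlation based screening. *The Annals of Statistics* **40**, 1846–1877.

Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. *The Annals of Statistics* **48**, 1815–1847.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association* **107**, 1129–1139.

Liu, W., Ke, Y., Liu, J. and Li, R. (2022). Model-free feature screening and FDR control with knockoff features. *Journal of the American Statistical Association* **117**, 428–443.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik* **1**, 457–483.

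Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique* **360**, 1055–1063.

Park, H., Ye, Z. and Chen, S. (2026). A fast screening approach for high-dimensional outcomes and high-dimensional predictors. arXiv:2606.03018.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing* **40**, 1927–1968.
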